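# Random Target Periods Stabilise Temporal Difference Methods at Any Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Fellows, Smith and Whiteson (2023) proved that a target network stabilises nonlinear, off-policy temporal difference learning if fitted policy evaluation contracts with some modulus $\rho<1$. Their theorem freezes the target for order $\log(h)/(\alpha\lambda)$ steps, where $h=1/(1-\rho)$ is the horizon, $\alpha$ the stepsize and $\lambda$ the curvature of the loss. We remove the horizon from this bound. With a randomised target update, a mean period of order $1/(\alpha\lambda)$ suffices, under a strictly weaker stability assumption. We also prove that the update has to change. Periodic copying can cycle when the period is shorter than logarithmic, and every deterministic algorithm using expected TD updates needs order $h\log h$ of them, whereas ours needs order $h$. With sampled data the gap is polynomial. On a five-state MDP, periodic copying with any constant stepsize and period needs order $h^3/\varepsilon^2$ samples to reach error $\varepsilon$. Our update needs $\tilde O(h^2/\varepsilon^2)$, and a recentred version attains the minimax leading term up to a universal constant.

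## 1 Introduction

A target network (Mnih et al., 2015) holds the regression target of temporal difference (TD) learning fixed for $k$ steps. Fellows, Smith and Whiteson (2023), henceforth FSW, call the resulting algorithm *partially fitted policy evaluation* (PFPE). Their main theorem gives an explicit $k$ beyond which PFPE inherits the stability of fitted policy evaluation (FPE). This $k$ diverges as the contraction modulus of FPE approaches one. Later guarantees that hold for every $k$ require the stronger condition that the sensitivity to the target is below the smallest curvature of the loss (Asadi et al., 2023; van der Werf et al., 2026).

The obstacle is bias. An incomplete fit leaves a systematic error in each target, and bootstrapping accumulates that error over the horizon. We therefore introduce *randomly fitted policy evaluation* (RFPE), which usually fits briefly, occasionally fits for much longer, and reweights the result. The reweighting is multilevel Monte Carlo debiasing (McLeish, 2011; Rhee and Glynn, 2015). Asi et al. (2021) applied it to minimisers, and Alacaoglu et al. (2024) to fixed-point iterations. We choose the law of the period so that neither its mean nor the relative variance of the noiseless update depends on the horizon.

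Our main result, Theorem 3, gives geometric convergence to a noise ball with mean period at most $\frac52\lceil 5/(\alpha\lambda)\rceil$. It covers every problem in FSW's theorem. It also covers FPE maps that contract in an arbitrary norm, and some problems on which TD, FPE and PFPE all diverge.

We then prove lower bounds on finite MDPs that satisfy FSW's hypotheses. Their threshold is essentially sharp for PFPE (Theorem 4), and no deterministic modification removes its logarithm from the total cost (Theorem 5). In addition, PFPE loses a full factor of the horizon in sample complexity (Theorem 6).

## 2 Preliminaries

*Derivations are collected in Appendix A and proofs in Appendix B.*

We write $\|\cdot\|$ for the Euclidean and spectral norms. Parameters lie in a closed convex set $\Omega\subseteq\mathbb R^n$, and $\Pi$ is the Euclidean projection onto $\Omega$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides only universal constants.

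### 2.1 Reinforcement Learning

We evaluate a policy $\pi$ in an MDP with discount $\gamma$, using an approximator $Q_\omega$. A sample $\varsigma=(s,a,r,s',a')$ has $s\sim d$, $a\sim\mu(s)$ and $a'\sim\pi(s')$, where the state distribution $d$ and behaviour policy $\mu$ are arbitrary. For online parameters $\omega$ and target parameters $\theta$, the TD-error vector is
$$\delta(\omega,\theta,\varsigma)=\big(r+\gamma Q_\theta(s',a')-Q_\omega(s,a)\big)\nabla_\omega Q_\omega(s,a).$$
Its mean is $\delta(\omega,\theta)=-\nabla_\omega\mathcal L(\omega;\theta)$, where $\mathcal L(\omega;\theta)=\frac12\|Q_\omega-\mathcal T^\pi Q_\theta\|_{d,\mu}^2$ and $\mathcal T^\pi$ is the Bellman operator.

We seek a TD fixed point, that is, $\omega^\star\in\Omega$ with $\delta(\omega^\star,\omega^\star)=0$. An algorithm uses *expected updates* if it evaluates $\delta(\omega,\theta)$ exactly.

**Assumption 1 (Sampling).** Samples are i.i.d., and for all $\omega,\theta\in\Omega$,
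$$\mathbb E\|\delta(\omega,\theta,\varsigma)-\delta(\omega,\theta)\|^2\le\sigma^2+\nu^2\|\omega-\theta\|^2+\nu_0^2\|\theta-\omega^\star\|^2 .$$

Uniformly bounded variance is the case $\nu=\nu_0=0$. Expected updates also have $\sigma=0$.

## 3 Randomly Fitted Policy Evaluation

### 3.1 Partially v Randomly Fitted Policy Evaluation

Given the target $\bar\omega_l$, a *TD step of size $\eta$* draws a fresh sample and sets
$$\omega\leftarrow\Pi\big(\omega+\eta\,\delta(\omega,\bar\omega_l,\varsigma)\big).$$
PFPE starts from $\omega=\bar\omega_l$, takes $k$ steps of size $\alpha$, and copies the result into $\bar\omega_{l+1}$. The projection replaces FSW's assumption that the iterates stay in a region. It is absent when $\Omega=\mathbb R^n$.

RFPE has two further parameters, a target stepsize $\tau$ and a depth $J$. One target update proceeds as follows.

1. Independently of the data, draw $N\in\{1,\dots,J\}$ with probabilities
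$$p_j=4^{-j}+\frac{2^{-j}}{J}\quad(2\le j\le J),\qquad p_1=1-\sum_{j=2}^Jp_j .$$
2. Set $\omega^{(0)}=\bar\omega_l$. For $j=1,\dots,N$, obtain $\omega^{(j)}$ from $\omega^{(j-1)}$ by $2^{j-1}k$ TD steps of size $2^{1-j}\alpha$.
3. Set
$$\bar\omega_{l+1}=\Pi(\bar\omega_l+\tau\Delta),\qquad \Delta=\frac{\omega^{(N)}-\omega^{(N-1)}}{p_N}.$$

The choice $J=\tau=1$ recovers PFPE. Each sample is used once, and only one extra parameter vector is stored. The *period* is the number of TD steps taken, $(2^N-1)k$.

### 3.2 Jacobian Analysis

We use FSW's path-mean Jacobians
$$\bar H(\omega,\omega';\theta)=\int_0^1\nabla^2\mathcal L(\omega'+t(\omega-\omega');\theta)\,dt,\qquad 
\bar J_\delta(\theta)=\int_0^1\nabla_2\delta\big(\omega^\star,\omega^\star+t(\theta-\omega^\star)\big)\,dt,$$
where $\nabla_2$ differentiates in the target. Their Hessian bounds imply the following assumption.

**Assumption 2 (Eigenvalue Regularity).** There are $0<\lambda\le\Lambda$ such that, for all $\omega,\omega',\theta\in\Omega$,
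$$\delta(\omega,\theta)-\delta(\omega',\theta)=-\bar H(\omega,\omega';\theta)(\omega-\omega'),$$
with $\bar H(\omega,\omega';\theta)$ symmetric and its eigenvalues in $[\lambda,\Lambda]$.

The loss is then strongly convex, so the FPE map $F(\theta)=\arg\min_{\omega\in\Omega}\mathcal L(\omega;\theta)$ is well defined. For comparison, we name the setting of FSW's Assumptions 1, 2, 5 and 7.

**Definition 1.** A problem with i.i.d. samples is *$\rho$-stable*, with *horizon* $h=1/(1-\rho)$, if the following hold for all arguments in $\Omega$.

- (i) $\|\delta(\omega,\theta,\varsigma)-\delta(\omega',\theta',\varsigma)\|\le L(\|\omega-\omega'\|+\|\theta-\theta'\|)$, and $\delta(\theta,\theta,\varsigma)$ has variance at most $\sigma_\delta^2$.
- (ii) Assumption 2 holds, and $\delta(F(\theta),\theta)=0$.
- (iii) $\|\bar H(\omega,\omega^\star;\theta)^{-1}\bar J_\delta(\theta)\|\le\rho<1$.

FSW use the stationarity in (ii) in their Lemma 1. Enlarging $L$ if necessary, we take $L\ge\Lambda$.

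FSW's main theorem (their Theorem 4) states that PFPE contracts, up to noise, on a $\rho$-stable problem if $\alpha<2/(\lambda+\Lambda)$ and
$$(1-\alpha\lambda)^{k-1}<\frac{1-\rho}{\|\bar J^\star_{\rm TD}\|+\rho}.\tag{1}$$
Here $\|\bar J^\star_{\rm TD}\|$ bounds the expansion of one expected TD step.

### 3.3 Analysis of the RFPE Increment

In place of (1), we require
$$0<\alpha\le\frac2{\lambda+\Lambda},\qquad4\alpha\nu^2\le\lambda,\qquad k\ge\frac5{\alpha\lambda}.\tag{2}$$
Neither $\rho$ nor the TD Jacobian appears in these conditions.

**Theorem 1.** *Let Assumptions 1 and 2 and condition (2) hold, and let $J\ge2$. Given $\bar\omega_l=\theta$, put*
$$f=F(\theta)-\theta,\qquad v=\frac\alpha\lambda\big(\sigma^2+2\nu^2\|f\|^2+\nu_0^2\|\theta-\omega^\star\|^2\big).$$
*Then the mean period is at most $5k/2$, and*
$$\|\mathbb E\Delta-f\|^2\le2^{-J}(\|f\|^2+6v),\qquad\mathbb E\|\Delta\|^2\le18\|f\|^2+32J^2v .$$

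Thus $\Delta$ is a nearly unbiased estimate of the full FPE step. The term $4^{-j}$ in $p_j$ keeps the coefficient of $\|f\|^2$ free of $J$. The term $2^{-j}/J$ controls the sampling noise while keeping the mean period bounded.

## 4 Asymptotic Analysis

By Theorem 1, the target approximately follows the flow $\dot\theta=F(\theta)-\theta$. We need only this flow to be stable.

**Assumption 3 (FPE Flow Stability).** There are constants $m,b\in(0,1]$ and $\chi\ge1$, and a function $V$ on $\mathbb R^n$ with $2\chi$-Lipschitz gradient, such that $V(\omega^\star)=0$, $V(\theta)\ge\|\theta-\omega^\star\|^2$, $V(\Pi\theta)\le V(\theta)$, and
$$\langle\nabla V(\theta),\theta-F(\theta)\rangle\ge mV(\theta)+b\|\theta-F(\theta)\|^2\qquad(\theta\in\Omega).\tag{3}$$

**Proposition 1.** *Assumption 3 holds in each of the following cases.*

- *(a) $\|F(\theta)-\omega^\star\|\le\rho\|\theta-\omega^\star\|$ on $\Omega$ for some $\rho<1$. We may then take $V(\theta)=\|\theta-\omega^\star\|^2$, $\chi=b=1$ and $m=1-\rho$.*
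- *(b) $\Omega=\mathbb R^n$ and the inequality in (a) holds in some norm.*
- *(c) $\Omega=\mathbb R^n$, $F$ is affine, and every eigenvalue of its linear part has real part below one.*

*Every $\rho$-stable problem satisfies (a). It also satisfies Assumption 1 with $\sigma^2=2\sigma_\delta^2$, $\nu^2=2L^2$ and $\nu_0=0$.*

**Theorem 2.** *Let Assumptions 1–3 and condition (2) hold. At update $l$, use $\tau_l\in(0,\frac12]$ and $J_l=\lceil2\log_2(1/\tau_l)\rceil$, where $\sum_l\tau_l=\infty$ and $\sum_l\tau_l^2\log^2\tau_l<\infty$. Then $\bar\omega_l\to\omega^\star$ almost surely.*

The base stepsize $\alpha$ is fixed and the mean period stays bounded. The schedule requires no knowledge of $V$, $m$, $b$ or $\chi$. Unlike FSW's asymptotic theorem, the result does not assume that TD itself is stable.

### 4.1 The Deadly Triad

The weaker stability assumption matters. On a smooth $\rho$-stable problem, the TD Jacobian at $\omega^\star$ already has all its eigenvalues in the open left half-plane (Appendix A.1). Condition (iii) therefore excludes every linear problem on which TD diverges at small stepsizes.

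Assumption 3 admits such problems. Appendix A.2 gives a linear off-policy problem with
$$\nabla^2\mathcal L=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad F(\theta)=\begin{pmatrix}-2&-2\\4&3\end{pmatrix}\theta .\tag{4}$$
FPE diverges on it, as does PFPE for every $k\ge1$ and every $\alpha\le2/(\lambda+\Lambda)$. The eigenvalues of $F$ are $(1\pm i\sqrt7)/2$, so RFPE converges by Proposition 1(c) and Theorem 2.

## 5 Non-asymptotic Analysis

### 5.1 Convergence Analysis

We now hold all parameters constant and state our main result.

**Theorem 3.** *Let Assumptions 1–3 and condition (2) hold. Choose $\tau>0$ and $J$ such that*
$$\tau\le\frac b{40\chi},\qquad2^J\ge\frac4{m\tau},\qquad136\,\chi\tau J^2\alpha\max\Big\{\frac{\nu^2}b,\frac{\nu_0^2}m\Big\}\le\lambda .\tag{5}$$
*Then RFPE has mean period at most $5k/2$, and for every $l$,*
$$\mathbb E\|\bar\omega_l-\omega^\star\|^2\le\Big(1-\frac{\tau m}2\Big)^lV(\bar\omega_0)+\frac{68\,\chi\tau J^2\alpha\sigma^2}{\lambda m}.$$

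Condition (5) can always be met without changing $\alpha$ or $k$, because $\tau\log^2\tau\to0$ as $\tau\to0$. For the same reason, the noise ball can be made arbitrarily small at fixed $\alpha$ and $k$.

In case (a) of Proposition 1, take $\tau=1/40$ and $J=\lceil\log_2(160h)\rceil$. Whenever the last condition in (5) holds, as it does for $\nu=\nu_0=0$, we obtain
$$\mathbb E\|\bar\omega_l-\omega^\star\|^2\le e^{-l/(80h)}\|\bar\omega_0-\omega^\star\|^2+\frac{1.7\,hJ^2\alpha\sigma^2}{\lambda}.\tag{6}$$
The transient therefore halves in $O(h)$ target updates, as it does for exact FPE.

### 5.2 Sample Complexity

RFPE can be combined with the recentring of Johnson and Zhang (2013). *Recentred RFPE* runs in epochs. An epoch starting at $\theta_0$ first computes the average $\hat\delta$ of $\delta(\theta_0,\theta_0,\varsigma)$ over a fresh batch. It then runs RFPE with the vector
$$\delta(\omega,\theta,\varsigma)-\delta(\theta_0,\theta_0,\varsigma)+\hat\delta .$$

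**Corollary 3.1.** *Consider a $\rho$-stable problem with $\|\bar\omega_0-\omega^\star\|\le R$, and let $0<\varepsilon\le R/2$. RFPE with constant parameters reaches mean squared error $\varepsilon^2$ using, in expectation,*
$$O\Big(\frac{h\log^2(2h)}{\lambda^2}\Big(L^2+\frac{h\sigma_\delta^2}{\varepsilon^2}\Big)\log\frac R\varepsilon\Big)$$
*samples. Recentred RFPE does so using*
$$O\Big(\frac{h^2\sigma_\delta^2}{\lambda^2\varepsilon^2}+\frac{h^2L^2\log^2(2h)}{\lambda^2}\log\frac R\varepsilon\Big).$$

A standard two-point argument shows that the leading term of the second bound is optimal.

**Proposition 2.** *Let $\varepsilon\le h\sigma_\delta/(4\lambda)$. Any algorithm with mean squared error at most $\varepsilon^2$ on all $\rho$-stable problems with $\|\omega^\star\|\le2\varepsilon$ uses at least $h^2\sigma_\delta^2/(15\lambda^2\varepsilon^2)$ samples in expectation on one of them.*

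FSW's Corollary 3.1 displays a ball of radius proportional to $\alpha$, which would contradict Proposition 2. The proof of their Theorem 3 ends with the noise term $\sigma_k$, whereas its statement has $\alpha\sigma_k$. Their threshold (1) is unaffected by this discrepancy.

### 5.3 Limits of Deterministic Target Updates

We first show that no sharper analysis of PFPE can give a horizon-free period.

**Theorem 4.** *Let $\Lambda\ge2\lambda$, $0<\alpha\le2/(\lambda+\Lambda)$ and $(1-\alpha\lambda)^k>20(1-\rho)$. There is a $\rho$-stable problem, with a finite MDP and two parameters, on which PFPE with expected updates has a cycle of length two.*

One might instead try Polyak averaging, momentum or adaptive periods. The next theorem covers all deterministic rules of this kind.

**Theorem 5.** *Let $\kappa=\Lambda/\lambda>1$ and $h>8$. Consider a deterministic algorithm that sees the problem only through $\delta(\omega,\theta)$, evaluates it at*
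$$T\le\frac{\sqrt\kappa-1}{16}\,h\log\frac h8$$
*adaptively chosen pairs, and outputs $\hat\omega$. If $n\ge5T+1$, there is a $\rho$-stable problem with a finite MDP on which $\|\omega^\star\|\le\sqrt2$ and $\|\hat\omega-\omega^\star\|\ge1$.*

On the same problems, (6) shows that RFPE with expected updates reduces the mean squared error by any fixed factor in $O(\kappa h)$ expected evaluations. For each fixed $\kappa>1$, randomisation therefore gives an unbounded advantage as $h\to\infty$.

The constants $L$ and $\sigma_\delta$ of the problems in Theorems 4 and 5 are finite, but we do not bound them uniformly. They do not enter (6) for expected updates. Our last lower bound has explicit constants and concerns sampled updates.

**Theorem 6.** *For every $\rho\in(0,1)$ there is a $\rho$-stable problem with five states, two parameters, $\gamma=\rho$, $\lambda=1/8$, $\Lambda=L=\sigma_\delta=2$ and $\omega^\star=0$, with the following property. Run PFPE from $\bar\omega_0=(1,1)$ with any $\alpha\in(0,1]$ and any $k\ge1$. If $\mathbb E\|\bar\omega_l\|\le\varepsilon\le\frac12$, then*
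$$kl\ge\frac{h^3\log(1/\varepsilon)}{5202\,\varepsilon^2}.$$

This includes plain TD, which is the case $k=1$. On this problem, RFPE with constant parameters needs $O(h^2\log^2(2h)\,\varepsilon^{-2}\log(1/\varepsilon))$ samples.

## 6 Related Work

**Analysis of Target Networks.** FSW is the closest work, and the PFPE formulation and path-mean Jacobians are theirs. Asadi et al. (2023) prove convergence for every period when the curvature of the loss dominates its sensitivity to the target. Van der Werf et al. (2026) extend this to stochastic operators with state-dependent noise. For TD steps, both conditions make $F$ a Euclidean contraction and so fall under Proposition 1(a).

Lee and He (2019), Zhang et al. (2021), Che et al. (2024), Z. Wu et al. (2025) and Lee (2026) treat linear approximation. Several of these works use damped target updates, so that ingredient of RFPE is not new. Weissmann et al. (2026) study increasing periods in tabular Q-learning.

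**Multilevel Debiasing.** Randomised telescoping is due to McLeish (2011), Rhee and Glynn (2015) and Blanchet and Glynn (2015). Asi et al. (2021) use it to estimate the minimiser of a strongly convex function with low bias, and Theorem 1 adapts their construction. Alacaoglu et al. (2024) place such an estimator inside a damped fixed-point iteration for min-max problems, which is the nearest precedent for Theorem 3. Their bounds carry logarithmic factors in the cost per outer step. W. Wu et al. (2026) use multilevel estimators with relative bias bounds, also for min-max problems. To our knowledge, the horizon-free period and the lower bounds of Section 5.3 are new.

**Nonlinear Bias and Variance Reduction.** Sarkar and Aggarwal (2026) show that nonlinearity turns fast fluctuations into slow bias in two-timescale methods, and mention multilevel debiasing as a future direction. Theorem 6 exhibits a bias of this kind within FSW's hypotheses. Khamaru et al. (2020) use recentring to obtain optimal rates in tabular policy evaluation.

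**Proof Techniques.** Theorem 5 builds on the resisting oracles and tridiagonal quadratics of Nemirovski and Yudin (1983) and Nesterov (2004). Proposition 1(b) uses the smoothed norms of Chen et al. (2020).

## 7 Conclusions

The logarithmic period in FSW's theorem is necessary for periodic copying, and its cost is unavoidable for deterministic algorithms that use expected updates. Randomising the period removes this logarithm and saves a factor of the horizon in samples, up to logarithms. The guarantee also holds under a weaker stability assumption.

Our results retain i.i.d. sampling and positive curvature. They bound the mean period, so rare long fits still occur. We have not optimised the constants or tested RFPE empirically. We do not know whether the factor $\log^2 h$ can be removed without recentring.

## A Derivations

Auxiliary symbols in the appendices are local to their subsection. We write $\mathbf e_i$ for the standard basis vectors.

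### A.1 Condition (iii) Implies Local Stability of TD

Suppose $\delta$ is continuously differentiable. Put $H=\nabla^2\mathcal L(\omega^\star;\omega^\star)$ and $J_\delta=\bar J_\delta(\omega^\star)$, so that the TD Jacobian is $J_{\rm TD}=J_\delta-H$. Condition (iii) gives $\|H^{-1}J_\delta\|\le\rho$, and hence
$$H^{-1}J_{\rm TD}+J_{\rm TD}^\top H^{-1}\preceq-2(1-\rho)I .$$
Since $H^{-1}\succ0$, Lyapunov's criterion places all eigenvalues of $J_{\rm TD}$ in the open left half-plane.

We do not use the regularisation of FSW's Proposition 1, because it cannot always produce (ii) and (iii) together. A regulariser that vanishes when $\omega=\theta$ leaves $J_{\rm TD}$ unchanged. In one dimension, $J_{\rm TD}>0$ and $H>0$ force $H^{-1}J_\delta=1+J_{\rm TD}/H>1$.

### A.2 The Linear Example

Identify $F$ with the matrix in (4). Sample two states uniformly, with features $\phi=\sqrt2\,\mathbf e_1$ and $\phi=2\mathbf e_2$. Each moves to its own absorbing, unsampled state with feature $F^\top\phi/\gamma$. All rewards are zero.

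Then $\delta(\omega,\theta)=\operatorname{diag}(1,2)(F\theta-\omega)$, and Assumption 1 holds with $\sigma=0$. FPE diverges because the eigenvalues of $F$ have modulus $\sqrt2$.

Put $P_i=1-(1-i\alpha)^k$ for $i=1,2$. Each PFPE period multiplies the mean target by $M=I-\operatorname{diag}(P_1,P_2)(I-F)$, and
$$\det M-1=2P_2+2P_1P_2-3P_1 .$$
If $\alpha\le\frac12$, then $P_2\ge2P_1-P_1^2\ge P_1$, so this quantity is at least $P_1>0$. If $\frac12<\alpha\le\frac23$, then $P_2\ge\frac89$, so it is at least $(16-11P_1)/9>0$. Thus $M$ has spectral radius above one, and the mean diverges from almost every initial point.

## B Proofs

### B.1 The RFPE Increment

**Proof of Theorem 1.** We have $p_1\ge1-\frac1{12}-\frac1{2J}\ge\frac23$. Hence $p_j\ge\max\{4^{-j},2^{-j}/J\}$ for all $1\le j\le J$. The mean period satisfies
$$k\sum_{j=1}^Jp_j(2^j-1)\le k\Big(1+\sum_{j=2}^J\big(2^{-j}+J^{-1}\big)\Big)\le\frac{5k}2 .$$

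Let $y=F(\theta)$, and consider a TD step $\omega\mapsto\omega^+$ of size $\eta\le\alpha$. Optimality of $y$ gives $y=\Pi(y+\eta\delta(y,\theta))$. Since $\Pi$ is nonexpansive,
$$\|\omega^+-y\|\le\|(I-\eta\bar H(\omega,y;\theta))(\omega-y)+\eta\xi\|,$$
where $\xi$ is the centred sampling noise.

Condition (2) gives $\|I-\eta\bar H\|^2\le(1-\eta\lambda)^2\le1-\eta\lambda$. Also, $\|\omega-\theta\|^2\le2\|\omega-y\|^2+2\|f\|^2$. By Assumption 1 and $2\eta\nu^2\le\lambda/2$,
$$\mathbb E\big[\|\omega^+-y\|^2\mid\omega\big]\le\Big(1-\frac{\eta\lambda}2\Big)\|\omega-y\|^2+\frac{\eta^2\lambda v}\alpha .$$

For the analysis, generate all of $\omega^{(1)},\dots,\omega^{(J)}$, independently of $N$. Put $D_j=\mathbb E\|\omega^{(j)}-y\|^2$, so that $D_0=\|f\|^2$. Level $j$ takes $2^{j-1}k$ steps of size $2^{1-j}\alpha$, which gives
$$D_j\le e^{-\alpha\lambda k/2}D_{j-1}+4\cdot2^{-j}v\le\tfrac18D_{j-1}+4\cdot2^{-j}v .$$
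By induction, $D_j\le8^{-j}\|f\|^2+\frac{16}32^{-j}v$.

The mean of $\Delta$ telescopes to $\mathbb E\omega^{(J)}-\theta$. Jensen's inequality then gives $\|\mathbb E\Delta-f\|^2\le D_J$, which proves the first bound. For the second,
$$\mathbb E\|\Delta\|^2\le\sum_{j=1}^J\frac{2D_j+2D_{j-1}}{p_j}\le\sum_{j=1}^J\frac{18\cdot8^{-j}\|f\|^2+32\cdot2^{-j}v}{p_j}\le18\|f\|^2+32J^2v .$$
The last step uses $p_j\ge4^{-j}$ for the first term and $p_j\ge2^{-j}/J$ for the second. ∎

### B.2 Stability of the FPE Flow

**Proof of Proposition 1.** Write $x=\theta-\omega^\star$ and $y=F(\theta)-\omega^\star$.

(a) We have
$$2\langle x,x-y\rangle=\|x\|^2-\|y\|^2+\|x-y\|^2\ge(1-\rho)\|x\|^2+\|x-y\|^2 .$$
Projection does not increase the distance to $\omega^\star\in\Omega$.

(b) Let $|\cdot|$ be the norm, with $|x|\le c\|x\|$. The Moreau envelope $W(x)=\min_u\{|u|^2+K\|x-u\|^2\}$ is convex and has $2K$-Lipschitz gradient. Taking $u=x$ for the upper bound and using Cauchy–Schwarz for the lower bound,
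$$\frac{|x|^2}{1+c^2/K}\le W(x)\le|x|^2 .$$
For large $K$ there is therefore $\beta\in(0,1]$, independent of $\theta$, with $W(y)\le(1-\beta)W(x)$. Convexity gives $\langle\nabla W(x),x-y\rangle\ge\beta W(x)$.

Rescale $W$ so that $W\ge\|\cdot\|^2$. Then $\|x-y\|^2\le4W(x)$, so $V(\theta)=W(x)$ satisfies (3) with $m=\beta/2$ and $b=\beta/8$.

(c) Here $x-y=Bx$, where the eigenvalues of $B$ have positive real part. Lyapunov's theorem gives $G\succeq I$ with $GB+B^\top G\succ0$. Take $V(\theta)=x^\top Gx$ and sufficiently small $m$ and $b$.

Finally, on a $\rho$-stable problem,
$$0=\delta(F(\theta),\theta)=\bar J_\delta(\theta)x-\bar H(F(\theta),\omega^\star;\theta)y ,$$
so (iii) gives $\|y\|\le\rho\|x\|$. By (i), $\delta(\omega,\theta,\varsigma)$ differs from $\delta(\theta,\theta,\varsigma)$ by at most $L\|\omega-\theta\|$. Its variance is therefore at most $2\sigma_\delta^2+2L^2\|\omega-\theta\|^2$. ∎

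### B.3 Convergence Analysis

**Proof of Theorem 3.** Condition on $\bar\omega_l=\theta$, and write $V=V(\theta)$. Note that (5) forces $J\ge2$. Smoothness and $V\circ\Pi\le V$ give
$$\mathbb EV(\bar\omega_{l+1})\le V+\tau\langle\nabla V,\mathbb E\Delta\rangle+\chi\tau^2\mathbb E\|\Delta\|^2 .$$
A nonnegative function with $2\chi$-Lipschitz gradient satisfies $\|\nabla V\|^2\le4\chi V$. By (3) and Young's inequality,
$$\langle\nabla V,\mathbb E\Delta\rangle\le-mV-b\|f\|^2+\frac m4V+\frac{4\chi}m\|\mathbb E\Delta-f\|^2 .$$
Apply Theorem 1, using $4\cdot2^{-J}/m\le\tau$ and $6\le2J^2$:
$$\mathbb EV(\bar\omega_{l+1})\le\Big(1-\frac{3\tau m}4\Big)V-\tau b\|f\|^2+\chi\tau^2\big(19\|f\|^2+34J^2v\big).$$
By (5), we have $19\chi\tau^2\le\tau b/2$ and
$$34\chi\tau^2J^2v\le\frac{34\chi\tau^2J^2\alpha\sigma^2}\lambda+\frac{\tau b}2\|f\|^2+\frac{\tau m}4V .$$
The total coefficient of $\|f\|^2$ is thus nonpositive, and
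$$\mathbb E[V(\bar\omega_{l+1})\mid\bar\omega_l]\le\Big(1-\frac{\tau m}2\Big)V(\bar\omega_l)+\frac{34\chi\tau^2J^2\alpha\sigma^2}\lambda .\tag{7}$$
Iterating (7) and using $V(\theta)\ge\|\theta-\omega^\star\|^2$ proves the theorem. ∎

**Proof of Theorem 2.** The summability condition gives $\tau_l\to0$. Hence (5), and with it (7), holds for all large $l$.

We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E[V_{l+1}\mid\mathcal F_l]\le V_l-Z_l+c_l$ with $\sum_l c_l<\infty$, then almost surely $V_l$ converges and $\sum_l Z_l<\infty$.

Take $V_l=V(\bar\omega_l)$ and $Z_l=\tau_lmV_l/2$. Since $\sum_l\tau_l=\infty$, the limit of $V_l$ must be zero. ∎

### B.4 Sample Complexity

**Proof of Corollary 3.1.** Throughout, take $\tau=1/40$, $J=\lceil\log_2(160h)\rceil$ and $k=\lceil5/(\alpha\lambda)\rceil$.

For the first claim, take
$$\alpha=\frac{\lambda}{8J^2(L^2+h\sigma_\delta^2/\varepsilon^2)} .$$
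With the constants of Proposition 1, conditions (2) and (5) hold, and the last term of (6) is at most $\varepsilon^2/2$. Hence $l=\lceil80h\log(2R^2/\varepsilon^2)\rceil$ updates suffice. Their expected cost is at most $5kl/2$.

For the second claim, consider one epoch with batch size $B$. Let $\xi=\hat\delta-\delta(\theta_0,\theta_0)$, so that $\mathbb E\|\xi\|^2\le\sigma_\delta^2/B$. Condition on $\theta_0$ and the batch.

The recentred vector has mean $\delta(\omega,\theta)+\xi$. This satisfies Assumption 2 for the loss $\mathcal L(\omega;\theta)-\langle\xi,\omega\rangle$. Its variance is at most
$$L^2\big(\|\omega-\theta\|+2\|\theta-\omega^\star\|+2\|\theta_0-\omega^\star\|\big)^2 .$$
By Cauchy–Schwarz, Assumption 1 holds with $\nu=\nu_0=3L$ and $\sigma=3L\|\theta_0-\omega^\star\|$.

Let $\tilde F$ be the FPE map of the shifted loss. Adding the optimality conditions of the two minimisers gives $\|\tilde F(\theta)-F(\theta)\|\le\|\xi\|/\lambda$. By convexity of the square,
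$$\|\tilde F(\theta)-\omega^\star\|^2\le\rho\|\theta-\omega^\star\|^2+h\|\xi\|^2/\lambda^2 .$$
So (3) holds for $\tilde F$ with the constants of Proposition 1(a), after subtracting $h\|\xi\|^2/\lambda^2$ from its right side. The proof of (7) never uses that $\omega^\star$ is a fixed point. It therefore goes through with the extra term $\tau h\|\xi\|^2/\lambda^2$, which adds at most $2h^2\|\xi\|^2/\lambda^2$ to (6).

Take $\alpha=\lambda/(128hJ^2L^2)$, which satisfies (2) and (5), and run $\lceil80h\log8\rceil$ updates. Each of the two terms in (6) is then at most $\|\theta_0-\omega^\star\|^2/8$. The final point $\theta_1$ of the epoch satisfies
$$\mathbb E\|\theta_1-\omega^\star\|^2\le\frac14\mathbb E\|\theta_0-\omega^\star\|^2+\frac{2h^2\sigma_\delta^2}{\lambda^2B}.$$
In epoch $i$, use $B=1+\lceil2^{i+2}h^2\sigma_\delta^2/(\lambda^2R^2)\rceil$. By induction, the mean squared error after epoch $i$ is at most $2^{-i}R^2$. Each epoch costs $B+O(h^2J^2L^2/\lambda^2)$ samples in expectation. Summing over $\lceil\log_2(R^2/\varepsilon^2)\rceil$ epochs proves the claim. ∎

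**Proof of Proposition 2.** Take one state with a self-loop, $\gamma=\rho$ and $Q_\omega=\sqrt\lambda\,\omega$. Rewards take the values $\pm\sigma_\delta/\sqrt\lambda$. Consider the two problems in which the positive value has probability $(1\pm\eta)/2$, where $\eta=2\varepsilon\lambda/(h\sigma_\delta)\le\frac12$. Both are $\rho$-stable, with $\omega^\star=\pm2\varepsilon$.

Let ${\rm TV}$ be the total variation distance between the two laws of the output. The two mean squared errors sum to at least $8\varepsilon^2(1-{\rm TV})$, so ${\rm TV}\ge\frac34$. By Pinsker's inequality, the relative entropy between the two runs is at least $\frac98$.

Each sample contributes $\eta\log\frac{1+\eta}{1-\eta}\le4\eta^2$ to this relative entropy. By Wald's identity, the expected number of samples is at least $9/(32\eta^2)\ge h^2\sigma_\delta^2/(15\lambda^2\varepsilon^2)$. ∎

### B.5 Lower Bounds for Expected Updates

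The following lemma extends data prescribed at finitely many targets to an MDP that satisfies the matrix condition (iii) everywhere.

**Lemma 1.** *Fix $\omega^\star\in\mathbb R^n$ and finitely many distinct points $\theta_i$. Let $M_i$ be symmetric with eigenvalues in $[\lambda,\Lambda]$, and let $\|y_i-\omega^\star\|<\rho\|\theta_i-\omega^\star\|$. Then there is a smooth field $\delta$ with $\delta(\omega^\star,\omega^\star)=0$ that satisfies (ii) and (iii) on all of $\mathbb R^n$, and*
$$\delta(\omega,\theta_i)=-M_i(\omega-y_i)\quad\text{for all }\omega\text{ and }i.$$
*On any sufficiently large ball $\Omega$, this field is the expected TD-error vector of a $\rho$-stable problem with a finite MDP.*

**Proof.** Translate so that $\omega^\star=0$. The hypothesis implies $\theta_i\ne0$. Define
$$\psi_i(\theta)=\varphi_i\Big(\frac\theta{\|\theta\|}\Big)\,\eta\Big(\frac{\|\theta\|-\|\theta_i\|}w\Big),\qquad\psi_i(0)=0 .$$
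Here $\varphi_i$ and $\eta$ are smooth and take values in $[0,1]$, with $\varphi_i(\theta_i/\|\theta_i\|)=\eta(0)=1$ and $\eta$ supported in $[-1,1]$. We take $0<w\le\min_i\|\theta_i\|/2$.

Fix $\rho'<\rho$ with $\|y_i\|<\rho'\|\theta_i\|$ for all $i$. Fix the $\varphi_i$ with supports so small that, for all small $w$, the $\psi_i$ have disjoint supports and $\|y_i\|\le\rho'\|\theta\|$ on the support of $\psi_i$. Set
$$M(\theta)=\Lambda I+\sum_i\psi_i(\theta)(M_i-\Lambda I),\qquad g(\theta)=\sum_i\psi_i(\theta)M_iy_i,\qquad\delta(\omega,\theta)=g(\theta)-M(\theta)\omega .$$
This field interpolates the data, and its path-mean Hessian $M(\theta)$ has eigenvalues in $[\lambda,\Lambda]$.

On the support of $\psi_i$, the matrix $M(\theta)$ commutes with $M_i$ and $M(\theta)\succeq M_i$. Hence $F(\theta)=M(\theta)^{-1}g(\theta)$ has norm at most $\|y_i\|$ there, and it vanishes off the supports. Thus $F$ is bounded and $\|F(\theta)\|\le\rho'\|\theta\|$.

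*Condition (iii).* We have $\bar J_\delta(0)=0$. For $\theta\ne0$,
$$\bar J_\delta(\theta)=\sum_iM_iy_i\,c_i(\theta)^\top,\qquad c_i(\theta)=\int_0^1\nabla\psi_i(t\theta)\,dt .$$
The fundamental theorem of calculus gives $\langle c_i(\theta),\theta\rangle=\psi_i(\theta)$.

The component of $\nabla\psi_i(t\theta)$ orthogonal to $\theta$ involves no derivative of $\eta$, so it is bounded independently of $w$. It vanishes unless $\big|t\|\theta\|-\|\theta_i\|\big|\le w$. This requires $\|\theta\|\ge\|\theta_i\|/2$ and confines $t$ to an interval of length at most $4w/\|\theta_i\|$.

Consequently, for a constant $C$ independent of $\theta$ and $w$,
$$\Big\|\bar J_\delta(\theta)-\frac{g(\theta)\theta^\top}{\|\theta\|^2}\Big\|\le Cw .$$
Therefore $\|M(\theta)^{-1}\bar J_\delta(\theta)\|\le\rho'+Cw/\lambda$, which is at most $\rho$ for small $w$.

*Realisation by an MDP.* Let $\Omega$ be a ball containing the range of $F$. Expanding in monomials of $\omega$, write
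$$\tfrac12\omega^\top M(\theta)\omega-g(\theta)^\top\omega=-\sum_{s=1}^{K-1}u_s(\omega)v_s(\theta)$$
with $u_s$ and $v_s$ smooth. Put $v_K=0$ and $u_K=(C'-\sum_{s<K}u_s^2)^{1/2}$, where $C'$ is large enough that $u_K$ is smooth near $\Omega$.

Take states $s=1,\dots,K$, sampled uniformly, each moving to its own absorbing state $s'$. Use one action, zero rewards and any $\gamma\in(0,1)$. Let
$$Q_\omega(s)=\sqrt K\,u_s(\omega),\qquad Q_\omega(s')=\sqrt K\,v_s(\omega)/\gamma .$$
Then $\mathcal L(\omega;\theta)=\frac12\sum_s(u_s(\omega)-v_s(\theta))^2$. Because $\sum_su_s^2=C'$, this differs from the quadratic above by a function of $\theta$ alone. Condition (i) follows from smoothness and compactness. ∎

**Proof of Theorem 4.** Let $q=(1-\alpha\lambda)^k\in(0,1)$ and $M=\operatorname{diag}(\lambda,2\lambda-\alpha\lambda^2)$. Then $E=(I-\alpha M)^k=\operatorname{diag}(q,q^2)$. Put
$$u=\frac{(1,1)}{\sqrt2},\qquad A=\|Eu\|,\qquad W=\|(I-E)u\|,\qquad c=\frac{q+q^2}2,\qquad d=\frac{q-q^2}2 .$$
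We have $A^2=c^2+d^2$ and $W^2=(1-c)^2+d^2$. Also $A\le q$, $A+W\ge1$ and $W^2\le\frac52(1-q)^2$. Hence
$$A+W-1=\frac{d^2}{A+c}+\frac{d^2}{W+1-c}\ge\frac{d^2}{2AW}\ge\frac q{20}W>(1-\rho)W ,$$
so $A+\rho W>1$.

Let $\theta_1=Eu/A$, $y=t(I-E)u/W$ and $\theta_2=E\theta_1+(I-E)y$. At $t=0$ we have $\|\theta_2\|\le q<1$. At $t=\rho$ we have $\|\theta_2\|\ge\langle u,\theta_2\rangle=A+\rho W>1$. We may therefore choose $t\in(0,\rho)$ with $\|\theta_2\|=1=\|\theta_1\|$.

The two points are distinct, since $\theta_2-\theta_1=(I-E)(y-\theta_1)$ and $\|y\|=t<1$. Let $S$ be the linear reflection that exchanges them. Apply Lemma 1 with $\omega^\star=0$ to the data $(\theta_1,M,y)$ and $(\theta_2,SMS,Sy)$, taking $\Omega$ large enough to contain all inner iterates. One PFPE period maps $\theta_1$ to $y+E(\theta_1-y)=\theta_2$. By symmetry, the next maps $\theta_2$ to $\theta_1$. ∎

**Proof of Theorem 5.** We may assume $T\ge1$. The adversary assigns a separate hard quadratic to each queried target and chooses $\omega^\star$ only at the end.

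*The quadratic.* Let $\zeta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $C$ be the $2T\times2T$ matrix with entries $\zeta^{|i-j|}$. Its inverse is tridiagonal. Its eigenvalues lie in the range of its Toeplitz symbol $(1-\zeta^2)/|1-\zeta e^{it}|^2$, which is $[\kappa^{-1/2},\kappa^{1/2}]$. Thus $A=\sqrt{\lambda\Lambda}\,C^{-1}$ is tridiagonal with eigenvalues in $[\lambda,\Lambda]$.

The unit vector $v=C\mathbf e_1/\|C\mathbf e_1\|$ has $Av$ parallel to $\mathbf e_1$. For $j\le T$,
$$\sum_{i>j}v_i^2=\frac{\zeta^{2j}-\zeta^{4T}}{1-\zeta^{4T}}\ge\frac{\zeta^{2j}}2 .\tag{8}$$

*The answers.* Put $\ell=2/\sqrt h<1$. To each distinct queried target $\theta_i$, assign an $n\times2T$ matrix $U_i$ with orthonormal columns, and set
$$M_i=\lambda I+U_i(A-\lambda I)U_i^\top,\qquad y_i=\rho^2\theta_i+\ell U_iv .$$
The columns are chosen as the queries arrive. At the $j$th query with target $\theta_i$, choose column $j$ of $U_i$ orthogonal to all previously chosen columns and to all vectors queried so far, including the current pair.

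With $z=\omega-\rho^2\theta_i$, the answer is
$$-M_i(\omega-y_i)=-\lambda z-U_i(A-\lambda I)U_i^\top z+\ell U_iAv .$$
All later columns will also be orthogonal to $z$, so $U_i^\top z$ is supported on its first $j-1$ coordinates. Since $A$ is tridiagonal, the answer involves only the $j$ columns already chosen.

*The fixed point.* When the algorithm stops, let $n_i$ be the number of queries with target $\theta_i$, and put $t_i=(\sum_{j>n_i}v_j^2)^{1/2}$. Since $n\ge5T+1$, there is a $2T$-dimensional subspace orthogonal to all queries, all chosen columns and $\hat\omega$. Fix a unit vector $u$ in this subspace.

Complete each $U_i$ with orthonormal columns in the subspace so that $\sum_{j>n_i}v_jU_i\mathbf e_j=t_iu$. Then
$$U_iv=z_i+t_iu,\qquad\|z_i\|^2=1-t_i^2 .$$
The vectors $z_i$ are orthogonal to each other and to $u$. Moreover, $U_iv$ is orthogonal to $\theta_i$. Define
$$D=\{i:t_i<\ell\},\qquad\omega^\star=u+\ell\sum_{i\in D}z_i .$$
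For $i\in D$, inequality (8) and the bound $\log(1/\zeta)\le2/(\sqrt\kappa-1)$ give
$$n_i>\frac{\log(h/8)}{2\log(1/\zeta)}\ge\frac{\sqrt\kappa-1}4\log\frac h8 .$$
The bound on $T$ now yields $|D|\le h/4=\ell^{-2}$, and hence $\|\omega^\star\|^2\le2$.

*Consistency.* For $i\notin D$, we have $\langle\omega^\star,\ell U_iv\rangle=\ell t_i\ge\ell^2$. For $i\in D$, this inner product is $\ell t_i+\ell^2(1-t_i^2)\ge\ell^2$. In both cases, convexity of the squared norm gives
$$\|y_i-\omega^\star\|^2\le\|\rho^2\theta_i-\omega^\star\|^2-\ell^2\le\rho^2\|\theta_i-\omega^\star\|^2+2(1-\rho^2)-\ell^2<\rho^2\|\theta_i-\omega^\star\|^2 .$$
The last step uses $\ell^2=4(1-\rho)$.

Lemma 1 therefore supplies a $\rho$-stable problem that agrees with every answer, on a ball containing all queries. On this problem the algorithm outputs $\hat\omega$, and $\|\hat\omega-\omega^\star\|\ge|\langle\hat\omega-\omega^\star,u\rangle|=1$. ∎

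### B.6 The Cubic Lower Bound

**Proof of Theorem 6.**

*The problem.* There is one action, and $d$ is uniform on states $1,2,3$. State 1 moves to state 4, and every other state moves to state 5. The reward is $\pm1$ with equal probability in state 2, and zero elsewhere. For $\omega=(x,w)$, the five values are
$$Q_\omega=\big(x-w,\ w,\ \min\{w,0\},\ x,\ 0\big).$$
Let $\bar x$ be the first coordinate of the target, and put $z=x-\rho\bar x$. The TD steps are as follows.

- State 1: $z\leftarrow(1-\alpha)z+\alpha w$ and $w\leftarrow(1-\alpha)w+\alpha z$, simultaneously.
- State 2: $w\leftarrow(1-\alpha)w+\alpha r$.
- State 3: $w\leftarrow w-\alpha\min\{w,0\}$.

Take $\Omega=[-h,h]\times[-1,1]$. A period starts with $z=\bar x/h$, so $|z|,|w|\le1$. Every step preserves these bounds, and hence $|x|\le\rho h+1=h$. The projection is therefore never active.

The path-mean Jacobians are
$$\bar H=\frac13\begin{pmatrix}1&-1\\-1&2+c\end{pmatrix}\ \text{ for some }c\in[0,1],\qquad\bar J_\delta=\rho\bar H\mathbf e_1\mathbf e_1^\top .$$
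On the line $w=0$, either one-sided derivative may be used. The eigenvalues of $\bar H$ lie in $[\frac18,2]$, and $\|\bar H^{-1}\bar J_\delta\|=\rho$. The point $F(\theta)=(\rho\bar x,0)$ is stationary. The three updates give $L=2$ and $\mathbb E\|\delta(\theta,\theta,\varsigma)\|^2\le(8+2+1)/3<4$. So the problem is $\rho$-stable with the stated constants.

*Mean dynamics.* Put $a=\alpha/3$ and $Y_t=(\mathbb Ez_t,\mathbb Ew_t)^\top$. Since $\min\{w,0\}=(w-|w|)/2$, within a period we have
$$Y_{t+1}=BY_t+\frac a2\,\mathbb E|w_t|\,\mathbf e_2,\qquad B=\begin{pmatrix}1-a&a\\a&1-5a/2\end{pmatrix}.\tag{9}$$
The entries of $B$ are nonnegative. A target update sets $\bar x\leftarrow z+\rho\bar x$ and then $z\leftarrow\bar x/h$. By induction, the means of $z$, $w$ and $\bar x$ all remain nonnegative.

*Fluctuations.* We claim that $\mathbb E|w_t|\ge g:=\sqrt\alpha/17$ for every $t$. Let $t_0=\lceil1/(8\alpha)\rceil$. For $t<t_0$, equation (9) gives $\mathbb Ew_t\ge(1-5\alpha/6)^t\ge43/48\ge g$.

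For $t\ge t_0$, let $S$ be the sum of the rewards in the last $t_0$ steps. Condition on all sampled states and on all earlier rewards. Changing one of the remaining random rewards from $-1$ to $+1$ initially raises $w$ by $2\alpha$.

Let $G$ be the largest absolute difference in $x$, $w$ or $\bar x$ between the two runs. Each later step changes the differences in $x$ and $w$ by at most $3\alpha G$, and copying the target does not increase $G$. By time $t$, the difference in $w$ has therefore changed by at most
$$2\alpha\big((1+3\alpha)^{t_0-1}-1\big)\le2\alpha(e^{3/8}-1)<\alpha .$$
Thus $w_t-\alpha S/2$ is nondecreasing in each of these rewards.

Harris's inequality (Harris, 1960) states that two bounded, coordinatewise nondecreasing functions of independent random variables have nonnegative covariance. Apply it to $w_t-\alpha S/2$ and $\operatorname{sign}S$, the latter of which has conditional mean zero. Removing the conditioning gives
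$$\mathbb E|w_t|\ge\mathbb E[w_t\operatorname{sign}S]\ge\frac\alpha2\,\mathbb E|S| .$$
We have $\mathbb ES^2=t_0/3$ and $\mathbb ES^4=t_0^2/3$. By Hölder's inequality, $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}(\mathbb ES^4)^{-1/2}=\sqrt{t_0}/3$. The claim follows because $6\sqrt8<17$.

*Accumulation over the horizon.* All vector inequalities below are entrywise. Put
$$X_l=\mathbb E\bar\omega_l,\qquad u=(h,1)^\top,\qquad A=\rho\,\mathbf e_1\mathbf e_1^\top+B^k\operatorname{diag}(1/h,1)\ge0 .$$
If $\mathbb E|w_t|$ is replaced by $g$, recursion (9) has the fixed point $\frac g3(1,1)^\top$. Comparing with this fixed point over one period gives
$$X_{l+1}-\tfrac g3u\ge A\big(X_l-\tfrac g3u\big).$$
Let $\beta=(A^lu)_1/h$. Iterating, and using $X_0\ge u/h$, we obtain
$$(X_l)_1\ge\beta+(1-\beta)\frac{gh}3 .\tag{10}$$

Since $B(1,1)^\top\le(1,1)^\top$, we have $Au\le u$, so $\beta\le1$. In the other direction, the weighted AM–GM inequality gives
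$$A_{11}\ge\rho+(1-\rho)(1-a)^k\ge(1-a)^{k/h}\ge e^{-\alpha k/(2h)} .$$
Hence $\beta\ge A_{11}^l\ge e^{-\alpha kl/(2h)}$.

Now suppose $\mathbb E\|\bar\omega_l\|\le\varepsilon\le\frac12$. Then (10) forces $\beta\le\varepsilon$ and $gh/6\le\varepsilon$. The first inequality gives $kl\ge2h\log(1/\varepsilon)/\alpha$. The second gives $\alpha\le102^2\varepsilon^2/h^2$. Combining the two proves the theorem. ∎
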